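# UNBIASED ESTIMATORS WITH SMALLER COVARIANCE MATRIX THAN LEAST SQUARES FOR RANDOM REGRESSORS OF KNOWN DISTRIBUTION, AND THEIR APPLICATION TO VARIANCE REDUCTION IN SIMULATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression on $p\ge3$ random regressors, where the errors are independent of the regressors and least squares has finite variance. Suppose that the design matrix has a known density which is bounded below near the origin. We construct one estimator which is exactly unbiased and has a strictly smaller covariance matrix than least squares, for every coefficient vector and every nondegenerate error distribution with mean zero and finite second moments. Under a moment condition on the design, this is impossible for $p\le2$. For normal regressors with known covariance matrix, as in the method of control variates, a closed form is given when $p\ge8$. For such regressors, normal errors and $p/n\to\gamma\in(0,1)$, we also find the limiting minimax total variance of unbiased estimators under each bound on the signal-to-noise ratio. It is attained adaptively by an estimator which has the above domination property for all large $n$.

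*Key words and phrases:* Unbiased estimators, Stein effect, Gauss–Markov theorem, random regressors, elliptical distributions, control variates, variance reduction.

## 1. Introduction

In this paper we show that, for a wide class of random designs, the Stein effect can be obtained without bias, without adding the losses of different coordinates, and without knowledge of the error distribution. We then determine how much variance can be saved when the regressors are the normal control variates of a simulation. The model is

$$y=X\beta+\epsilon, \tag{1.1}$$

where $X$ is a random $n\times p$ matrix and $\epsilon$ is independent of $X$. The distribution of $\epsilon$ is an unknown member of the class $\mathcal E$ defined by $E\epsilon=0$ and $0<E|\epsilon|^2<\infty$. The errors may thus be skewed or dependent, and may have unequal variances. We assume throughout that $W=X'X$ is nonsingular with $E\operatorname{tr}W^{-1}<\infty$, so that the least squares estimator $b=W^{-1}X'y$ has finite variance. We say that $\delta$ *improves on* $b$ if, for every $\beta$,

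$$E\delta=\beta\quad\text{and}\quad \operatorname{Var}(c'\delta)<\operatorname{Var}(c'b)\ \text{ for all } c\ne0. \tag{1.2}$$

A model with an intercept and $n+1$ observations reduces to (1.1) on taking $n$ orthonormal contrasts.

For a fixed design, (1.2) is impossible under normal errors. See Hansen (2022) and Lei and Wooldridge (2022) for the optimality of $b$ under weaker assumptions. For normal random regressors, Stein (1960) and Baranchik (1973) give biased estimators of $\beta$ with smaller total risk than $b$. Brown (1990) shows that the usual estimator of the intercept is then inadmissible too. Tan and Gleser (1992) derive shrinkage estimators for elliptical distributions with unknown scale and apply them to control variates with known covariance matrix. Their slopes are biased, but the resulting estimator of the mean response is unbiased and has reduced variance. Spiess (2017) obtains a result of this type for the coefficients of an exogenous treatment. These unbiased improvements are proved under normal theory. Each concerns a chosen block of coefficients and comes from shrinking the others.

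Shaffer (1991) observes that the Gauss–Markov theorem may fail for unconditionally unbiased linear estimators when something is known about the distribution of $X$. Such a competitor can only win locally, since its variance is unbounded in $\beta$. Yuval and Rosset (2023) combine $b$ with an estimator based on the known regressor covariance. They prove a gain in prediction risk for a weight which depends on the unknown parameters, and study estimated weights asymptotically and numerically. We know of no earlier estimator which satisfies (1.2), even for normal regressors and errors.

In Section 2 we first treat spherically symmetric errors with unknown scale, for which one random design point is enough. From this we deduce the main result, Theorem 2.2. If $p\ge3$ and $X$ has a known density bounded below near the origin, then a single estimator improves on $b$ throughout $\mathcal E$.

In Section 3 we take up the control variates setting of Tan and Gleser (1992). We give a closed form estimator, which for 40 runs and 25 controls lowers the variance of every linear combination of the slopes by 52% at $\beta=0$. We then find the best possible reduction when $p$ is proportional to $n$. The last section contains comments on the scope of the results.

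## 2. Improved unbiased estimators

Write $d=b-\beta$. If $\delta=b+U$ and $EU=0$, then

$$\Delta(c)=\operatorname{Var}(c'\delta)-\operatorname{Var}(c'b)=2E(c'U)(c'd)+E(c'U)^2. \tag{2.1}$$

We must make this negative for all unit vectors $c$. Property (1.2) is unaffected by a nonsingular linear change of parameter.

Suppose first that the first $n-1$ rows of $X$ are fixed and have rank $p$. After a change of parameter, their cross-product matrix is $I_p$. Let $z$ and $S$ be the least squares estimator and the residual sum of squares from these rows. Let the last row $x'$ have a known distribution such that

$$x'Bx\ \text{ is not almost surely constant for any symmetric } B\ne0. \tag{2.2}$$

Put $V=xx'/(1+|x|^2)$. Give the symmetric matrices the inner product $\operatorname{tr}(B_1B_2)$, and let $\mathcal CB=E[(V-EV)\operatorname{tr}(BV)]$ be the covariance operator of $V$. If $\operatorname{tr}(BV)$ equals a constant $h$, then $x'(B-hI)x=h$, so $B=0$ by (2.2). Hence the smallest eigenvalue $\lambda$ of $\mathcal C$ is positive.

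With $B^\circ=B-p^{-1}(\operatorname{tr}B)I$, define $A=\{\mathcal C^{-1}(V-EV)\}^\circ$. For symmetric $B$,

$$EA=0,\qquad E[A\operatorname{tr}(BV)]=B^\circ,\qquad E(\operatorname{tr}AB)^2=\operatorname{tr}(B^\circ\mathcal C^{-1}B^\circ)\le\frac{\operatorname{tr}B^2}{\lambda}. \tag{2.3}$$

**THEOREM 2.1.** *Suppose that $p\ge3$, $n\ge p+2$ and (2.2) holds. Then*

$$\delta=b+a\,\frac{S}{|z|^2}\,Az \tag{2.4}$$

*improves on $b$ for every spherically symmetric error distribution in $\mathcal E$, provided that*

$$0<a<\frac{\lambda(p-1)(p-2)}{p(n-p+1)}. \tag{2.5}$$

*Note.* The correction in (2.4) is the James–Stein correction multiplied by a random matrix of mean zero. Here and below, a correction is set to zero where it is undefined.

PROOF OF THEOREM 2.1. Let $g=Sz/|z|^2$ and $\mu=E|g|^2$. Conditioning on the length of the first $n-1$ errors and using Lemma A.1 (in the Appendix) gives $0<\mu<\infty$ and

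$$E\,g(z-\beta)'=\frac1{n-p+1}E\left[\frac{S^2}{|z|^2}\left(I-\frac{2zz'}{|z|^2}\right)\right]. \tag{2.6}$$

Since $A$ is independent of $g$, we have $EAg=0$, and $\delta$ is unbiased. Next,

$$d=(I-V)(z-\beta)+\frac{x\epsilon_n}{1+|x|^2},$$

and $\epsilon_n$ has conditional mean zero given $(z,S,x)$. Apply (2.3) with $B$ the symmetric part of $c(z-\beta)'$, and then apply (2.6). This yields

$$\begin{aligned}2E(c'Ag)(c'd)&=-E\left[g'(z-\beta)+\left(1-\frac2p\right)(c'g)\,c'(z-\beta)\right]\\&\le-\frac{\mu}{n-p+1}\left[(p-2)-\left(1-\frac2p\right)\right].\end{aligned}$$

The last part of (2.3) gives $E(c'Ag)^2\le\mu/\lambda$. Therefore

$$\Delta(c)\le a\mu\left[\frac a\lambda-\frac{(p-1)(p-2)}{p(n-p+1)}\right]<0.\qquad\square$$

For spherical errors, finitely many unlabelled observations can replace knowledge of the design distribution.

**COROLLARY 2.1.** *Let $p\ge3$ and $n\ge p+2$, and let the rows of $X$ be a sample from an unknown density. Suppose that $p(p+1)/2$ further independent rows from this density are observed without responses. Then one estimator improves on $b$ for all such densities with $E\operatorname{tr}W^{-1}<\infty$ and all spherically symmetric errors in $\mathcal E$.*

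PROOF. Condition on the first $n-1$ rows and on the unordered set formed by row $n$ and the extra rows. Row $n$ is uniform on this set. Each set $\{x:x'Bx=h\}$ with $B\ne0$ is null, so the $p(p+1)/2+1$ matrices $x_ix_i'$ are almost surely affinely independent. This is (2.2). Apply Theorem 2.1 conditionally, with $a$ equal to half the bound in (2.5), and integrate. $\square$

We now remove all symmetry from the errors.

**THEOREM 2.2.** *Let $p\ge3$ and $n\ge p+2$. Suppose that $X$ has a known density which is bounded below by a positive constant on a neighbourhood of the zero matrix. Then there is one estimator which improves on $b$ for every error distribution in $\mathcal E$.*

*Note.* In a model with an intercept, it suffices that the rows be a sample from a known density which is bounded below on some ball, located anywhere. Indeed, the joint density of $\bar x$ and the contrasts is then bounded below when $\bar x$ is near the centre of the ball and the contrasts are near zero. Integrating out $\bar x$ gives the condition.

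PROOF OF THEOREM 2.2. We extract from the law $P$ of $X$ a component on which Theorem 2.1 applies.

Fix $\eta>0$, and take three independent random elements, also independent of $\epsilon$:

- $\Gamma$ is uniform on the orthogonal group $O(n)$;
- $x$ is uniform on the unit ball of $R^p$;
- $T$ is positive definite, with $T^2$ uniform on the symmetric matrices whose eigenvalues lie in $[\eta,2\eta]$.

Put $\zeta=(\Gamma,x,T)$ and

$$X^*=\Gamma\begin{pmatrix}I_p\\0\\x'\end{pmatrix}T,\qquad y^*=X^*\beta+\epsilon.$$

The vector $\Gamma'\epsilon$ is spherically symmetric and independent of $(x,T)$. Given $T$, the data $\Gamma'y^*$ therefore follow the model of Theorem 2.1 with parameter $T\beta$. Fix $a$ satisfying (2.5), and let $U^*(\zeta,y^*)$ be $T^{-1}$ times the correction in (2.4). Let $d^*$ be the error of the least squares estimator from $(X^*,y^*)$. Then $U^*$ is square integrable, and

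$$EU^*=0,\qquad 2E(c'U^*)(c'd^*)+E(c'U^*)^2<0\quad(c\ne0). \tag{2.7}$$

Let $P^*$ be the law of $X^*$. The pair $(T^2,Tx)$ has a bounded density with bounded support. Hence $X^{*\prime}X^*=T^2+(Tx)(Tx)'$ has a bounded density $h$, and its eigenvalues lie in $[\eta,4\eta]$. As $P^*$ is invariant under $O(n)$, its density is a constant multiple of

$$h(X'X)\det(X'X)^{-(n-p-1)/2}$$

(Muirhead (1982), Theorem 2.1.14). This is bounded and vanishes when the operator norm of $X$ exceeds $2\sqrt\eta$. For small $\eta$ there is thus a constant $\kappa>0$ such that $q=\kappa\,dP^*/dP\le1$.

Let $K(X,d\zeta)$ be the conditional law of $\zeta$ given $X^*=X$, and define

$$U(X,y)=q(X)\int U^*(\zeta,y)\,K(X,d\zeta). \tag{2.8}$$

This statistic depends on neither $\beta$ nor the error distribution. Since $\epsilon$ is independent of both $X$ and $\zeta$, a change of measure gives

$$EU=\kappa EU^*,\qquad E(c'U)(c'd)=\kappa E(c'U^*)(c'd^*).$$

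Jensen's inequality and $q^2\le q$ give $E(c'U)^2\le\kappa E(c'U^*)^2$. By (2.1) and (2.7), $b+U$ improves on $b$. $\square$

The condition $p\ge3$ cannot be dropped. This is a version of the admissibility theorem of James and Stein (1961), and we include the short argument in the form of Brown and Hwang (1982).

**THEOREM 2.3.** *In (1.1), let $p\le2$, $E\operatorname{tr}W^{-2}<\infty$ and $\epsilon\sim N_n(0,I)$. If $E|\delta-\beta|^2\le E|b-\beta|^2$ for all $\beta$, then $\delta=b$ almost surely.*

PROOF. Use the prior density $h_j^2$, where $h_j(\beta)=\min\{1,(2-\log|\beta|/\log j)^+\}$. Let $m_W$ be its convolution with $N(0,W^{-1})$. The Bayes estimator is $b+W^{-1}\nabla m_W(b)/m_W(b)$. By the Cauchy–Schwarz inequality, the integrated risk of $b$ exceeds the Bayes risk by at most

$$4E(\operatorname{tr}W^{-2})\int|\nabla h_j|^2,$$

which tends to zero. The risk of $(\delta+b)/2$ is less than that of $b$ by at least $E|\delta-b|^2/4$. Hence $\int_{|\beta|\le j}E|\delta-b|^2d\beta\to0$, and the result follows. $\square$

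## 3. Application to variance reduction in simulation with normal control variates

Suppose that each of $n+1$ runs yields a response and a vector of controls. The control vectors are independent $N_p(\mu_x,\Sigma)$ with known parameters, and the response is linear in them up to an error independent of the controls. After centring we have (1.1), with independent $N_p(0,\Sigma)$ rows. Put $m=n-p\ge2$ and $\sigma^2=E|\epsilon|^2/n$. Then

$$\operatorname{Cov}(b)=\frac{\sigma^2}{m-1}\Sigma^{-1},$$

whereas the Cramér–Rao bound for normal errors is $\sigma^2\Sigma^{-1}/n$. The ratio $n/(m-1)$ is the counterpart for the slopes of the loss factor of the control variates method.

Both estimators below satisfy $E(\delta\mid\epsilon)=\beta$ and are independent of $\bar x$. The fitted response $\bar y+\delta'(x_0-\bar x)$ at a point $x_0$ is therefore unbiased, with variance

$$\operatorname{Var}(\bar\epsilon)+\operatorname{tr}\left[\operatorname{Cov}(\delta)\left\{(x_0-\mu_x)(x_0-\mu_x)'+\frac{\Sigma}{n+1}\right\}\right],$$

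where $\bar\epsilon$ is the mean of the uncentred errors. So (1.2) reduces the variance of the fitted response at every $x_0$. The choice $x_0=\mu_x$ gives the control variates estimator of the mean.

Now let $S=|y-Xb|^2$, $Q=b'Wb$ and $F=S/Q$. Put

$$k_j=\frac{p-2j}{m+2j},\qquad k=k_1,$$

and consider

$$\delta_a=b+aF\left\{\Sigma^{-1}X'y-(n-2+2kF)\,b\right\}. \tag{3.1}$$

The permissible range of $a$ involves the constants

$$D=k^2+\frac5{n-6}+\frac{n-2}{(n-6)(m-1)}\left\{(1+k)^2+8k^2+\frac{4k^2}{k_3}\right\},\qquad K=1+\max\left\{\frac n{n-4},\frac D{k_2}\right\}.$$

**THEOREM 3.1.** *Assume that $p\ge8$ and $n\ge p+2$. Then $\delta_a$ improves on $b$ for every error distribution in $\mathcal E$, provided that*

$$0<a<\frac{2(p-3)}{(m+2)(m-1)K}. \tag{3.2}$$

*Note.* The proof integrates by parts in a column of $X$, as Bellec and Zhang (2023) do for debiased estimators. We use a vector field whose divergence in $y$ is zero, so that $\beta$ cancels and the bias vanishes exactly. Divergence-free corrections appear for a different purpose in Ma and Ping (2017).

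PROOF OF THEOREM 3.1. Take $\Sigma=I$ and write $\delta_a=b+aU$. The estimators are unchanged by $(X,y)\to(\Gamma X,\Gamma y)$ for $\Gamma\in O(n)$, so their law given $\epsilon$ depends only on $|\epsilon|$. We may thus take $\epsilon$ uniform on a sphere of radius $R>0$.

Fix a unit vector $c$, and let a subscript $c$ denote the inner product with $c$. Let $P$ be the projection on the columns of $X$, and put

$$\hat y=Py,\qquad e=y-\hat y,\qquad v=XW^{-1}c,\qquad \omega=|v|^2=c'W^{-1}c,$$

$$\mu_j=E(SF^j),\quad \nu_j=E(SF^j\omega),\quad \tau_j=E(F^jb_c^2),\quad \kappa_j=E(F^jb_c\beta_c).$$

Since $b_c=v'\hat y$, we have $b_c^2\le Q\omega$ and hence $\tau_{j+1}\le\nu_j$.

*Step 1: integration by parts in the errors.* Given $X$, apply Lemma A.1 with $z=W^{1/2}b$ and $\theta=W^{1/2}\beta$. This gives

$$E(F^jb_cd_c)=\frac{\nu_j-2j\tau_{j+1}}{m+2j}\quad(j=1,2),\qquad E(F^2\beta_cd_c)=-\frac{4\kappa_3}{m+4}, \tag{3.3}$$

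$$E(F^jb'W\beta)=\mu_{j-1}-k_j\mu_j\quad(j=1,2,3). \tag{3.4}$$

The lemma also shows that $E(F^jb\mid X)$ is a nonnegative multiple of $\beta$ for $1\le j\le4$. Since (3.4) holds conditionally on $X$ as well, it follows that

$$0\le\kappa_j\le E(F^jb'\beta),\qquad k_2\mu_2\le\mu_1,\qquad k_3\nu_3\le\nu_2. \tag{3.5}$$

*Step 2: integration by parts in the design.* Differentiate with respect to $x=Xc$, holding $\epsilon$ and $X(I-cc')$ fixed. From $d=W^{-1}X'\epsilon$ and $e=\epsilon-Xd$ we find

$$\nabla d_c=\omega e-d_cv,\qquad \frac{\partial e}{\partial x}=-d_c(I-P)-ve',\qquad \frac{\partial\hat y}{\partial x}=\beta_cI-\frac{\partial e}{\partial x}.$$

Thus $\nabla S=-2d_ce$ and $\nabla F=-2F\ell$, where $\ell=(d_c/S+b_c/Q)e+\beta_c\hat y/Q$. Note that

$$\ell'e=d_c+Fb_c,\qquad \ell'\hat y=\beta_c,\qquad \ell'v=\beta_cb_c/Q.$$

The field $f_j=F^j(\hat y-k_je)$ has Jacobian

$$J_j=F^j\left\{(b_c+k_jd_c)(I-P)+\beta_cP+(1+k_j)ve'-2j(\hat y-k_je)\ell'\right\}. \tag{3.6}$$

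By the choice of $k_j$,

$$x'f_j=F^jc'X'y,\qquad \operatorname{tr}J_j=F^j(n-2j+2jk_jF)\,b_c.$$

In particular $c'U=x'f_1-\operatorname{tr}J_1$. Also $v=x_\perp/|x_\perp|^2$, where $x_\perp$ is the projection of $x$ on the $(m+1)$-dimensional orthogonal complement of the columns of $X(I-cc')$. So $x'v=1$ and $\operatorname{div}v=(m-1)\omega$.

We apply Lemma A.2 to $f_j$ for $j\le3$, to $SF^jv$ for $j\le2$, and to $d_cf_1$. These fields are smooth unless $x_\perp=0$ or $y$ is orthogonal to the columns of $X(I-cc')$. Almost surely, each exceptional set is empty or an affine subspace of codimension at least two. Moreover, $|f_j|+\|J_j\|$ is at most a constant times $(1+\omega)^{1/2}(1+F)^{j+1/2}$. The other fields and their Jacobians are at most a constant times $(1+\omega)(1+F)^3$. Now $E\omega=1/(m-1)$, and $E(F^s\mid X)$ is bounded for $0\le s<p/2$. All the integrability conditions therefore hold for $p\ge8$.

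The field $f_1$ gives $EU=0$. The fields $f_2$ and $f_3$, with $c$ arbitrary, give

$$E(F^jWb)=E[F^j(n-2j+2jk_jF)b].$$

Taking the inner product with $\beta$ and using (3.4) and (3.5), we get

$$(n-2j)\kappa_j\le\mu_{j-1}-k_j\mu_j\quad(j=2,3). \tag{3.7}$$

The fields $SF^jv$ give $(m-1)\nu_j=\mu_j+2j\kappa_{j+1}$. Consequently

$$\nu_1\ge\frac{\mu_1}{m-1},\qquad \kappa_3\le\frac{\mu_2}{n-6},\qquad \nu_2\le\frac{(n-2)\mu_2}{(n-6)(m-1)}. \tag{3.8}$$

Finally, the field $d_cf_1$ and (3.3) give

$$E(c'U)d_c=E(f_1'\nabla d_c)=-\frac{(p-1)\nu_1-2\tau_2}{m+2}\le-\frac{(p-3)\mu_1}{(m+2)(m-1)}. \tag{3.9}$$

*Step 3: the second moment.* Squaring (3.6), we obtain

$$\begin{aligned}F^{-2}\operatorname{tr}J_1^2={}&m(b_c+kd_c)^2+(p-4)\beta_c^2+4k(b_c+kd_c)(d_c+Fb_c)\\&+4k(1+k)F\beta_cb_c+4(\beta_c-kd_c-kFb_c)^2\\={}&n\beta_cb_c+(m+4)A_1b_cd_c-(1+k)\{(m+8)k+2\}\beta_cd_c\\&+4kFb_c\{k\beta_c+(1+3k)d_c\}+4k^2F^2b_c^2,\end{aligned}$$

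where $A_1=\{m(1+k)^2+4k(1+2k)\}/(m+4)$. Lemma A.2 and (3.3) now yield

$$E(c'U)^2=\mu_1+k^2\mu_2+n\kappa_2+A_1\nu_2+A_2\tau_3+A_3\kappa_3+4k^2\tau_4, \tag{3.10}$$

with

$$A_2=4k+12k^2-4A_1,\qquad A_3=\frac{8(1+k)(1+2k)}{m+4}-4k^2.$$

We have $k(1+k)\le A_1\le(1+k)^2+k^2$, so both $A_1$ and $A_1+A_2$ are at most $(1+k)^2+8k^2$. As $0\le\tau_3\le\nu_2$,

$$A_1\nu_2+A_2\tau_3\le\{(1+k)^2+8k^2\}\nu_2.$$

Since $m\ge2$, we have $A_3\le\frac43+4k-\frac43k^2<5$. Also $\tau_4\le\nu_3\le\nu_2/k_3$. With (3.7) and (3.8), these bounds give

$$E(c'U)^2\le\mu_1+\frac n{n-4}(\mu_1-k_2\mu_2)+D\mu_2\le K\mu_1,$$

because $0\le k_2\mu_2\le\mu_1$. Together with (3.9), this shows that $\Delta(c)<0$ under (3.2). $\square$

To see the size of the gain, we use the relative improvement in variance (*riv*) of Tan and Gleser (1992), here $-\Delta(c)/\operatorname{Var}(c'b)$. At $\beta=0$ it is given exactly by (3.9) and (3.10), with

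$$\kappa_j=0,\quad \mu_0=m\sigma^2,\quad \mu_j=\mu_{j-1}/k_j,\quad \nu_j=\mu_j/(m-1),\quad \tau_{j+1}=\nu_j/p.$$

It depends on neither $c$ nor the error distribution. For the two examples of that paper we obtain the following values.

| Runs | $p$ | Bound in (3.2) | $a$ | *riv* at $\beta=0$ |
|---|---|---|---|---|
| 20 | 10 | 0.01907 | 0.019 | 27% |
| 40 | 25 | 0.04064 | 0.035 | 52% |

Tan and Gleser report 29% and 46% for the mean response under normal errors. The figures above hold for every linear combination of the slopes.

We next find the largest possible gain when $p/n\to\gamma\in(0,1)$. Standardize the controls so that $\Sigma=I$. Split the rows into blocks $(X_1,y_1)$ and $(X_2,y_2)$ of sizes $n_1=\lceil\sqrt n\,\rceil$ and $n_2=n-n_1$, and compute $W_2,b_2,S_2$ from the second block. For $0\le t\le1$ let

$$H_t=W_2\{(1-t)W_2+tpI\}^{-1},\qquad M_t=\frac{pH_t}{\operatorname{tr}H_t}-I.$$

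Thus $(I+M_t)b_2$ is a rescaled ridge estimator. Put

$$\hat t=\min\left\{1,\frac{S_2/(n_2-p)}{|y_1|^2/n_1}\right\},\qquad \delta(X,y)=b+(1-n^{-1/5})M_{\hat t}\,b_2. \tag{3.11}$$

Let $\delta^*$ be the average of $\delta(\Gamma X,\Gamma y)$ over $\Gamma$ uniform on $O(n)$. For $r>0$, let $G=G(r)$ be the positive root of

$$\frac1G=\frac1{r^2}+\frac1{\gamma(1+G)}. \tag{3.12}$$

**THEOREM 3.2.** *Assume that $\Sigma=I$ and $p/n\to\gamma\in(0,1)$.*

(i) *For all sufficiently large $n$, $\delta^*$ improves on $b$ for every error distribution in $\mathcal E$.*

(ii) *If $|\epsilon|^2/(n\sigma^2)\to1$ in mean, then for every $r>0$,*

$$\limsup_{n\to\infty}\ \sup_{|\beta|\le r\sigma}\frac{E|\delta^*-\beta|^2}{\sigma^2}\le\gamma\{1+G(r)\}.$$

(iii) *If $\epsilon\sim N_n(0,\sigma^2I)$, the same supremum has lower limit at least $\gamma\{1+G(r)\}$ for every sequence of unbiased estimators, even if $r$ and $\sigma$ are known.*

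*Note.* The condition in (ii) holds for independent errors with a fixed common distribution of finite variance. The optimal loss factor $1+G(r)$ increases from $1$ at $r=0$ to the least squares value $1/(1-\gamma)$ as $r\to\infty$. For $\gamma=0.8$ and $r=1$ it is $1.55$, against $5$ for least squares.

PROOF OF THEOREM 3.2. The matrix $\Gamma X$ is standard normal and independent of $\Gamma\epsilon$. By Jensen's inequality and scaling, it is enough for (i) to study (3.11) with $\epsilon$ uniform on the sphere of radius $\sqrt n$. Put

$$t=\frac1{1+|\beta|^2},\qquad d_2=b_2-\beta,\qquad U=M_{\hat t}b_2,\qquad U_0=M_tb_2.$$

Below, $\|\cdot\|_j$ is the $L^j$ norm and $n$ is large. All constants are independent of $\beta$ and of the unit vector $c$.

Write $d_2=W_2^{-1/2}\xi$. Then $(X_1,\epsilon_1,S_2,\xi)$ is independent of $W_2$. Given the first three components, $\xi$ is uniform on a sphere of radius at most $\sqrt n$. By Lemma A.3(a), $EM_u=0$ for each fixed $u$. Since $\hat t$ is a function of $(X_1,\epsilon_1,S_2)$, it follows that $EU=0$.

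*Step 1: known $t$.* Let $\langle\cdot\rangle$ denote the average over the eigenvalues $s$ of $W_2/p$. The corresponding eigenvalues of $H_t$ and $M_t$ are

$$h=\frac{s}{(1-t)s+t},\qquad \phi=\frac h{\langle h\rangle}-1.$$

Define

$$\psi(l)=\left\{\langle(s+l)^{-1}\rangle^{-1}-l\right\}^{-1},\qquad l\ge0.$$

The harmonic mean is concave, so $1/\psi$ is positive and concave. Hence $\psi$ is convex and nonincreasing. At $l=|\beta|^{-2}$, with $G_j=\langle(s+l)^{-j}\rangle$, we have

$$|\beta|^2\langle\phi^2\rangle=\frac{l(G_2-G_1^2)}{(1-lG_1)^2}=-l\psi'(l),\qquad \left\langle\frac{(1+\phi)^2}{s}\right\rangle=\frac{G_1-lG_2}{(1-lG_1)^2}=\psi(l)+l\psi'(l).$$

Adding these gives

$$E|b_2+U_0-\beta|^2=E\psi(l). \tag{3.13}$$

Lemma A.3(a) gives $pE(c'M_t\beta)^2\le2|\beta|^2E\langle\phi^2\rangle$. By convexity, therefore,

$$p\operatorname{Var}\{c'(b_2+U_0)\}\le E\{\psi(l)-l\psi'(l)\}\le E\psi(0)=p\operatorname{Var}(c'b_2). \tag{3.14}$$

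The case $\beta=0$ follows by continuity.

Let $\chi$ be the largest of all the numbers $s$ and $1/s$. Each moment of $\chi$ is bounded, by Lemma A.3(b). On $[1/\chi,\chi]$ we have $\partial h/\partial s\ge t/\chi^2$ and $h\le\chi$, so

$$\langle\phi^2\rangle\ge t^2\chi^{-6}(\langle s^2\rangle-\langle s\rangle^2).$$

The last factor tends to $1/\gamma$ in probability. Lemma A.3(a) then gives, for some $C_0>0$,

$$E(c'U_0)^2\ge\frac{E(\langle\phi^2\rangle/\chi)}{(p+2)t}\ge\frac{C_0t}n. \tag{3.15}$$

*Step 2: estimation of $t$.* Since $1/\chi\le h\le\chi$ and $|\partial\log h/\partial t|\le\chi$, the map $u\mapsto M_u$ has Lipschitz constant $2\chi^3$ in operator norm. Also $M_0=0$. Let $t_1,t_2\in[0,1]$ be functions of $(X_1,\epsilon_1,S_2)$. Lemma A.3(a) and the distribution of $\xi$ give

$$\begin{aligned}\|c'(M_{t_1}-M_{t_2})\beta\|_2&\le Cn^{-1/2}|\beta|\,\|t_1-t_2\|_2,\\ \|c'(M_{t_1}-M_{t_2})d_2\|_2&\le Cn^{-1/2}\|t_1-t_2\|_2.\end{aligned} \tag{3.16}$$

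By Lemma A.3(c), the law of $\epsilon_1$ is at most a constant times the standard normal law. Hence the law of $t|y_1|^2$ is at most a constant times the chi-square law with $n_1$ degrees of freedom. The variable $S_2/n$ has a beta distribution, so $S_2/(n_2-p)$ is bounded and is $1+O(n^{-1/2})$ in each $L^j$.

Let $\hat t_-$ be the value of $\hat t$ when $\epsilon$ is replaced by $-\epsilon$. This replacement fixes $S_2$ and changes $|y_1|^2$ by $-4\epsilon_1'X_1\beta$. Hölder's inequality gives

$$\|\hat t-t\|_2\le Ctn^{-1/4},\qquad \|\hat t-\hat t_-\|_2\le C|\beta|t^2n^{-1/4}. \tag{3.17}$$

We now compare the terms of (2.1) with those for known $t$. As $(1+|\beta|)^2t\le2$, (3.16) and (3.17) imply

$$E(c'U)^2=E(c'U_0)^2+O(tn^{-5/4}).$$

Next, $\|c'd\|_2=O(n^{-1/2})$ and

$$\|c'(d-d_2)\|_2^2=\frac1{n_2-p-1}-\frac1{n-p-1}=O(n^{-3/2}).$$

Therefore

$$E(c'M_{\hat t}d_2)(c'd)=E(c'M_td_2)(c'd_2)+O(tn^{-5/4}).$$

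Finally, $d$ is odd in $\epsilon$, so

$$E(c'M_{\hat t}\beta)(c'd)=\tfrac12E\left[c'(M_{\hat t}-M_{\hat t_-})\beta\,(c'd)\right]=O(|\beta|^2t^2n^{-5/4})=O(tn^{-5/4}),$$

while $E(c'M_t\beta)(c'd_2)=0$.

Put $\eta=n^{-1/5}$ and $\Delta_0(c)=\operatorname{Var}\{c'(b_2+U_0)\}-\operatorname{Var}(c'b_2)$. For the estimator (3.11) we have shown that

$$\Delta(c)=(1-\eta)\left\{\Delta_0(c)-\eta E(c'U_0)^2+O(tn^{-5/4})\right\}. \tag{3.18}$$

By (3.14) and (3.15), the expression in braces is at most $t(Cn^{-5/4}-C_0n^{-6/5})$. This proves (i).

*Step 3: the limit.* Summing (3.18) over an orthonormal basis and using (3.13) gives

$$E|\delta-\beta|^2\le E\psi(|\beta|^{-2})+o(1)$$

uniformly in $\beta$. By the theorem of Marčenko and Pastur (1967), $\langle(s+r^{-2})^{-1}\rangle\to G(r)$ in probability. Since $\psi\le\chi$, (3.12) shows that $E\psi(r^{-2})\to\gamma\{1+G(r)\}$.

For general errors take $\sigma=1$ and condition on $u=|\epsilon|^2/n$. On $|\beta|\le r$, the conditional risk of $\delta^*$ is at most $u\{E\psi(u/r^2)+o(1)\}$. The functions $E\psi$ are monotone and uniformly bounded, their limit is continuous, and $u\to1$ in mean. This proves (ii).

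For (iii), take $\sigma=1$ and let an unbiased estimator have maximum risk $V_n<\infty$ on $|\beta|\le r$. Multiplying it by $r^2/(r^2+V_n)$ gives an estimator with maximum risk at most $(1/V_n+1/r^2)^{-1}$. Dicker (2016, Corollaries 2 and 3 and equation (12)) proves that in this model the minimax risk of arbitrary estimators on $|\beta|\le r$ tends to $G(r)$. Hence

$$\liminf V_n\ge\{1/G(r)-1/r^2\}^{-1}=\gamma\{1+G(r)\}.\qquad\square$$

## 4. Comments

1. All expectations include the randomness of $X$, as is appropriate when simulation experiments are replicated and averaged. The estimators are not conditionally unbiased given $X$. Some extra information about the regressors is also necessary. With normal errors and normal rows of unknown covariance, and no unlabelled rows, the cross-product matrix of $(X,y)$ is complete and sufficient, and $b$ is the best unbiased estimator.

2. The origin of the parameter space can be replaced by any prior guess $\beta_0$. One applies the estimator to $y-X\beta_0$ and adds $\beta_0$.

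3. Tan and Gleser (1992) ask for restricted risk Bayes estimators, which minimize Bayes risk subject to domination of the usual estimator. Theorem 3.2 gives an asymptotic answer within the unbiased class. Take normal errors, $\Sigma=I$ and the prior $N_p(0,r^2\sigma^2I/p)$, and measure risk in units of $\sigma^2$. The unrestricted Bayes risk is $E\operatorname{tr}(W+pr^{-2}I)^{-1}\to G(r)$. The argument for (iii) then gives the lower bound $\gamma\{1+G(r)\}$ for unbiased estimators. Since $|\beta|/\sigma\to r$ in probability, (i) and (ii) show that $\delta^*$ attains this bound for all $r$ at once.

4. Theorem 2.2 is an existence result, and the gain from (2.8) may be very small. We have shown substantial gains only for normal regressors. We do not claim that the bounds (2.5) and (3.2) are sharp, or that the new estimators are admissible. Independence of $\epsilon$ and $X$ is used throughout, so errors whose variance depends on the regressors are not covered.

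## Appendix

The first lemma is the spherical form of Stein's identity, which underlies the robust estimators of Cellier *et al.* (1989).

**LEMMA A.1.** *Let $(z-\theta,u)$ be uniform on a sphere of radius $R>0$ about the origin of $R^p\times R^m$, where $p\ge3$ and $m\ge1$. Put $S=|u|^2$, and let $j\ge1$.*

(a) *If $g$ is weakly differentiable with locally integrable gradient, then*

$$E[S^jg(z)(z-\theta)]=\frac{E[S^{j+1}\nabla g(z)]}{m+2j}.$$

(b) *For $0\le s<p/2$, $E(S/|z|^2)^s$ is bounded uniformly in $\theta$ and $R$.*

(c) *If $2j-1<p$, then $E[(S/|z|^2)^jz]$ is a nonnegative multiple of $\theta$.*

PROOF. The density of $z$ is proportional to $S^{m/2-1}$ on the ball where $S=R^2-|z-\theta|^2>0$. Part (a) follows from $\nabla S^{m/2+j}=-(m+2j)S^{m/2+j-1}(z-\theta)$.

For (b), scale to $R=1$. If $s\ge1$, then $S^{m/2-1+s}\le1$, and the integral of $|z|^{-2s}$ over any unit ball is uniformly bounded. Jensen's inequality covers $s<1$.

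In (c), rotational symmetry makes the expectation a multiple of $\theta$. Pairing $z$ with its reflection in $\theta^\perp$ gives the sign, since $S^{m/2+j-1}$ decreases in $|z-\theta|$. $\square$

**LEMMA A.2.** (Stein (1981), Bellec and Zhang (2021)) *Let $x\sim N_n(0,I)$. Let $f:R^n\to R^n$ be continuously differentiable, with Jacobian $J$, outside a finite union of affine subspaces of codimension at least two. If $|f|$ and $\|J\|$ are integrable, then $Ex'f=E\operatorname{tr}J$. If they are square integrable, then*

$$E(x'f-\operatorname{tr}J)^2=E|f|^2+E\operatorname{tr}J^2.$$

Such an $f$ is absolutely continuous on almost every line parallel to an axis, so it has the weak differentiability required by these identities.

**LEMMA A.3.** (a) *Let $M$ be a square integrable random symmetric $p\times p$ matrix of trace zero, whose law is invariant under orthogonal conjugation. Then $EM=0$ and, for $|c|=1$,*

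$$E(c'M\beta)^2=\frac{E\operatorname{tr}M^2}{(p-1)(p+2)}\left\{|\beta|^2+\left(1-\frac2p\right)(c'\beta)^2\right\}.$$

(b) *If $W\sim\mathcal W_p(n,I)$, $n-p\ge4$ and $u\ge1$, then*

$$P\{\|W\|^{1/2}>\sqrt n+\sqrt p+u\}\le e^{-u^2/2},\qquad P\left\{\|W^{-1}\|^{1/2}>\frac{eu\sqrt n}{n-p+1}\right\}\le u^{-(n-p)}.$$

(c) *For $q<n-2$, the density of $q$ coordinates of a uniform point on the sphere of radius $\sqrt n$ in $R^n$ is at most $\exp\{(q+2)^2/(2n)\}$ times the $N_q(0,I)$ density.*

PROOF. The symmetric matrices of trace zero form an irreducible representation of $O(p)$, of dimension $(p-1)(p+2)/2$. So $M$ has mean zero and a scalar covariance operator, which gives (a). Part (b) is in Halko *et al.* (2011, Propositions 10.1, 10.3 and 10.4).

For (c), as in Diaconis and Freedman (1987), the density ratio at squared length $s$ is

$$\left(\frac2n\right)^{q/2}\frac{\Gamma(n/2)}{\Gamma((n-q)/2)}\cdot\left(1-\frac sn\right)^{(n-q-2)/2}e^{s/2}.$$

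The first factor is at most one. The second is largest at $s=q+2$, where $\log(1-s/n)\le-s/n$ gives the bound. $\square$
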